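# Closed-Form Inverses of Neural Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural autoregressive flows (Huang et al., 2018) transform each variable by a deep sigmoidal flow (DSF), a monotone network that is inverted numerically. We ask which DSFs have an inverse given by a formula, and how much expressive power is lost by using only those. If the slopes of the sigmoids span an $r$-dimensional space over $\mathbb Q$, the inverse needs special functions of differential order exactly $r-1$. Exactly seven slope patterns give a closed-form inverse for all weights and biases, and we find every closed-form case with two units or with equal slopes. One of the seven, the **quadratic layer**, is inverted by a square root. Stacks of quadratic layers approximate maps analytic in a strip with a number of parameters that is optimal, up to a constant, among all continuous parametrizations, invertible or not.

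## 1. Introduction

A normalizing flow is trained in one direction and often used in both. (1) A flow fitted by **maximum likelihood** must be inverted to draw samples. (2) A flow fitted by **variational inference** must be inverted to evaluate its density at a point that it did not generate.

Affine autoregressive flows can be inverted explicitly, one coordinate at a time. Huang et al. (2018) obtain universality by replacing the affine map with a network of sigmoids. They remark in a footnote that they have no analytic expression for its inverse. Later architectures either accept numerical inversion or replace the sigmoids by other functions. To our knowledge, nobody has determined when the missing expression exists.

### 1.1 Contributions of this work

We prove that no finite library of special functions defined by algebraic differential equations inverts all DSFs. For almost every DSF, even the inverses of all narrower DSFs do not suffice (Theorem 1).

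We then give a necessary and sufficient condition for a closed-form inverse (Theorem 2). With two units, the condition is that the slope ratio be 1, 2 or 3 (Proposition 1). With equal slopes there are closed-form cases of every width, built from small layers and from Jacobi's transformations of elliptic functions (Theorem 3).

Finally, we show that the simplest nonaffine case is enough. Stacked, it is a universal density approximator, and on analytic targets its rate is optimal (Theorem 4 and Corollary 1).

## 2. Background

A **neural autoregressive flow (NAF)** on $\mathbb R^m$ computes $y_i=\tau(c(x_{1:i-1}),x_i)$. The **conditioner** $c$ outputs the **pseudo-parameters** of the increasing **transformer** $\tau$. With $\sigma(z)=1/(1+e^{-z})$, a DSF of width $d$ is

$$\tau(x)=\sigma^{-1}(F(x)),\qquad F(x)=\sum_{j=1}^d w_j\,\sigma(a_jx+b_j),\tag{1}$$

where $a_j,w_j>0$ and $\sum_jw_j=1$. We call $a_j$ the **slope** of unit $j$ and $-b_j/a_j$ its **centre**, and write $\beta_j=e^{b_j}$. Identical units are merged when counting width. Inverting $\tau$ is the same as finding $x(t)=F^{-1}(t)$, the quantile function of a logistic mixture.

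To say what a formula is, consider towers $\mathbb C(t)=E_0\subset\dots\subset E_n$ of fields of meromorphic functions on a small disc, each closed under differentiation. We allow two kinds of step:

1. a **quadrature**, $E_{i+1}=E_i(\theta)$ with $\theta'\in E_i$ or $\theta'/\theta\in E_i$;
2. a **step of order $k$**, in which $E_{i+1}$ has transcendence degree at most $k$ over $E_i$.

A function has a **closed form** if it lies in a tower of quadratures. This covers everything built from arithmetic, complex radicals, exponentials, logarithms and indefinite integrals. Our positive results never need integrals.

The **order** of a function is the least $k\ge0$ such that it lies in a tower of quadratures and steps of order $k$. Order 0 allows roots of arbitrary polynomials. Order $k$ allows composition with any solution of an algebraic differential equation of order $k$. Thus order 1 includes Lambert's $W$ and elliptic functions. Order 2 includes the probit, Bessel, Gauss hypergeometric and Painlevé functions.

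These classes are closed under composition. For a stack $\tau=\tau_L\circ\dots\circ\tau_1$ of DSFs,

$$\tau_l^{-1}=\tau_{l-1}\circ\dots\circ\tau_1\circ\tau^{-1}\circ\tau_L\circ\dots\circ\tau_{l+1}.\tag{2}$$

So the inverse of a stack has a closed form, or order at most $k$, exactly when the inverse of every layer does. It suffices to study one layer.

## 3. Inverting Deep Sigmoidal Flows

### 3.1 Free slopes

**Theorem 1.** (The slopes determine the order of the inverse) *If the slopes of a DSF span a space of dimension $r$ over $\mathbb Q$, then its inverse has order exactly $r-1$, whatever the weights and biases.*

Almost every DSF has $r=d$, so four generic units are already beyond all the special functions named above. Inverses of DSFs of width below $d$ have order at most $d-2$. No finite formula built from them can therefore invert a generic DSF of width $d$.

The idea is that a step of low order can only help by revealing the derivative $x'(t)$, and this derivative already determines the exponentials $e^{a_jx}$ algebraically. See Appendix A for the proof.

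### 3.2 Commensurable slopes

By Theorem 1, a closed form requires $r=1$. In that case write $a_j=n_j\alpha$, with positive integers $n_j$ of greatest common divisor 1. We call $(n_1,\dots,n_d)$ the **pattern**. With $u=e^{\alpha x}$,

$$F(x)=R(u)=\sum_j w_j\frac{\beta_ju^{n_j}}{1+\beta_ju^{n_j}}.\tag{3}$$

Let $N$ be the number of distinct roots of $\prod_j(1+\beta_ju^{n_j})$. When the centres are distinct, $N=\sum_jn_j$.

**Theorem 2.** (Closed-form inverses) *A DSF has a closed-form inverse if and only if $r=1$ and the equation $R(u)=t$ has a solvable Galois group over $\mathbb C(t)$. For fixed slopes with $r=1$ and fixed biases, this holds for all weights if $N\le4$. If $N\ge5$, it fails for all weights outside a proper algebraic subset of the simplex.*

Hence the patterns that give a closed form for all weights and biases are exactly

$$(1),\quad(1,1),\quad(1,1,1),\quad(1,1,1,1),\quad(1,2),\quad(1,1,2),\quad(1,3).$$

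With two units there are no exceptional parameters.

**Proposition 1.** (Two units) *A DSF with two units and $a_1\le a_2$ has a closed-form inverse if and only if $a_2/a_1\in\{1,2,3\}$.*

Both results are proved in Appendix B.

### 3.3 Equal slopes

With equal slopes, exceptional parameters exist and can be listed. Let $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$ be Jacobi's elliptic tangent, with modulus $\kappa\in(0,1)$ and quarter periods $K,K'$. Given a prime $p$, let $\kappa_1$ be the modulus with $K_1'/K_1=pK'/K$. Define $J_{p,\kappa}$ by

$$J_{p,\kappa}\big(\operatorname{sc}(Kz,\kappa)\big)=\operatorname{sc}(pK_1z,\kappa_1),\qquad J_{p,0}(\tan z)=\tan pz.$$

A **Jacobi layer** is a map $x\mapsto\log\Psi(e^x)$ with $\Psi=M_2\circ J_{p,\kappa}\circ M_1$ and $\kappa\in[0,1)$. Here $M_1,M_2$ are real Möbius maps of positive determinant, chosen so that $\Psi$ maps $[0,\infty]$ bijectively onto itself.

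**Theorem 3.** (Equal slopes) *Every Jacobi layer is a DSF with $p$ units of slope 1. A DSF whose $d$ units all have slope $a$ has a closed-form inverse if and only if it is a stack of slope-1 DSFs applied to $ax$, each of which has width at most 4 or is a Jacobi layer. Every such stack is a single DSF, whose width is the product of the widths of its layers.*

See Appendix C for the proof.

## 4. Quadratic Layers are Optimal Approximators

A **quadratic layer** is a DSF with two units of the same slope $a$. Equal biases are allowed and give an affine map. Put $A_1=w_1\beta_1+w_2\beta_2$, $A_2=w_2\beta_1+w_1\beta_2$ and $P=\beta_1\beta_2$. With $u=e^{ax}$, the equation $y=\tau(x)$ reads

$$e^y=\frac{u(A_1+Pu)}{1+A_2u},\tag{4}$$

so that

$$x=\frac1a\log\frac{A_2e^y-A_1+\sqrt{(A_2e^y-A_1)^2+4Pe^y}}{2P}.$$

We call a stack of quadratic layers a **quadratic sigmoidal flow (QSF)**.

Let $\mathcal A(\rho,B)$ be the set of increasing maps $\tau:\mathbb R\to\mathbb R$ such that $|\tau(0)|\le B$ and $\log\tau'$ extends analytically to $|\operatorname{Im}z|<\rho$, with modulus at most $B$. We give it the topology of locally uniform convergence. Every DSF lies in such a class (Appendix E). We require parameters to depend continuously on the target, since a conditioner has to output them.

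**Theorem 4.** (QSF attains the optimal rate) *For all $\rho,B>0$ there is $C$ such that the following hold whenever $0<\epsilon<1/C$ and $\log(1/\epsilon)\le M\le1/\epsilon$.*

*(a) There is $L\le CM\log(1/\epsilon)$ such that each $\tau\in\mathcal A(\rho,B)$ has an $L$-layer QSF $\tilde\tau$, with pseudo-parameters continuous in $\tau$, satisfying $\tilde\tau(0)=\tau(0)$ and*

$$|\log\tilde\tau'-\log\tau'|\le\epsilon\quad\text{on }[-M,M].\tag{5}$$

*(b) Any family of functions that achieves (5) throughout $\mathcal A(\rho,B)$, with parameters continuous in $\tau$, has at least $M\log(1/\epsilon)/C$ real parameters.*

A quadratic layer close to the identity subtracts a small sigmoid from its input. To first order, composing such layers is the same as adding their sigmoids, so a deep stack imitates a wide network. The error is of second order and is analytic in a slightly smaller region. It can therefore be corrected in the same way, which gives a Newton iteration.

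**Corollary 1.** (Universal NAFs with closed-form inverses) *Every probability density on $\mathbb R^m$ is a total variation limit of NAF densities with standard normal base and QSF transformers. Suppose the density is that of an autoregressive flow with this base, whose transformers lie in $\mathcal A(\rho,B)$ and depend continuously on the preceding variables. Then $O_{\rho,B}(\log^2(m/\epsilon))$ layers per transformer give error $\epsilon$.*

See Appendices D and E for the proofs.

## 5. Related work

Huang et al. (2018) introduced DSF and proved its universality in distribution, and Teshima et al. (2020) proved a uniform version. **Flow++** (Ho et al., 2019) also uses logistic mixtures and inverts them by bisection. Explicit inverses have been obtained by changing the transformer, as in **neural spline flows** (Durkan et al., 2019) and the nonlinear squared flow of Ziegler and Rush (2019). Closest to Section 4 are the **analytic bijections** of Gerdes and Cheng (2026), who stack smooth maps with closed-form inverses and observe that accuracy improves with depth. We know of no earlier optimal rate for such stacks. Cheng et al. (2026) study approximation by flows in terms of minimal flow time, whereas we count layers.

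The study of functions with elementary inverses goes back to Liouville and Ritt (1925). Bronstein et al. (2008) showed that Lambert's $W$ is not Liouvillian. Our notion of order follows the irreducibility theory of Painlevé equations (Nishioka, 1988), and the proof of Theorem 1 uses the method of Ax (1971) and Rosenlicht (1976). Ritt (1922) classified the polynomials invertible by radicals. Ng and Wang (2013) developed Ritt's factorization theory for finite Blaschke products, including the elliptic analogues of Chebyshev polynomials. Theorem 3 follows their arguments once equal-slope DSFs are recognized as Blaschke products.

The iteration on shrinking strips comes from KAM theory (Arnold, 1961). Splitting a map into near-identity factors appears in Bartlett et al. (2018). The deconvolution in Lemma 5 is a form of Stieltjes inversion, and Theorem 4(b) uses the method of DeVore et al. (1989).

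## 6. Conclusion

Whether a DSF can be inverted by a formula depends first on the arithmetic of its slopes. Free slopes rule this out, while stacks of two-unit layers with a shared slope are explicitly invertible and optimally expressive on $\mathcal A(\rho,B)$. For three or more units with unequal commensurable slopes, Theorem 2 characterizes the exceptional parameters but does not list them. We have not treated the dense variant DDSF, optimized constants, or studied training.

## References

- Arbarello, Cornalba, Griffiths, Harris (1985). *Geometry of Algebraic Curves I*.
- Arnold (1961). Small denominators I. *Izv. Akad. Nauk SSSR*.
- Ax (1971). On Schanuel's conjectures. *Ann. Math.*
- Bartlett, Evans, Long (2018). Representing smooth functions as compositions of near-identity functions with implications for deep network optimization.
- Bronstein, Corless, Davenport, Jeffrey (2008). Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville.
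- Cheng, Li, Lin, Shen (2026). Deep learning and the rate of approximation by flows. arXiv:2603.15363.
- Cybenko (1989). Approximation by superpositions of a sigmoidal function.
- DeVore, Howard, Micchelli (1989). Optimal nonlinear approximation. *Manuscripta Math.*
- Durkan, Bekasov, Murray, Papamakarios (2019). Neural spline flows. *NeurIPS*.
- Gerdes, Cheng (2026). Analytic bijections for smooth and interpretable normalizing flows. arXiv:2601.10774.
- Ho, Chen, Srinivas, Duan, Abbeel (2019). Flow++. *ICML*.
- Huang, Krueger, Lacoste, Courville (2018). Neural autoregressive flows. arXiv:1804.00779.
- Khovanskii (2014). *Topological Galois Theory*.
- Ng, Wang (2013). Ritt's theory on the unit disk. *Forum Math.*
- Nishioka (1988). A note on the transcendency of Painlevé's first transcendent. *Nagoya Math. J.*
- Ritt (1922). On algebraic functions which can be expressed in terms of radicals. *Trans. AMS*.
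- Ritt (1925). Elementary functions and their inverses. *Trans. AMS*.
- Rosenlicht (1976). On Liouville's theory of elementary functions. *Pacific J. Math.*
- Teshima, Ishikawa, Tojo, Oono, Ikeda, Sugiyama (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. arXiv:2006.11469.
- Ziegler, Rush (2019). Latent normalizing flows for discrete sequences. *ICML*.

## A. Order of the Inverse

Let $\mathcal M$ be the field of meromorphic functions on the disc. Let $E$ be a differential subfield containing $\mathbb C$, and let $d$ denote the differential into $\Omega_{\mathcal M/E}$. We use two results of Rosenlicht (1976). In both, $f_j\in\mathcal M^\times$, the $v$'s lie in $\mathcal M$, and the coefficients are complex.

**(R1)** Suppose $\sum_jc_{ij}f_j'/f_j+v_i'\in E$ for $i=1,\dots,n$, and $E(f,v)$ has transcendence degree less than $n$ over $E$. Then the forms $\sum_jc_{ij}\,df_j/f_j+dv_i$ are linearly dependent over $\mathbb C$.

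**(R2)** If the $c_j$ are linearly independent over $\mathbb Q$ and $\sum_jc_j\,df_j/f_j+dv=0$, then $v$ and all $f_j$ are algebraic over $E$.

Choose a $\mathbb Z$-basis $\alpha_1,\dots,\alpha_r$ of the group generated by the slopes. Write $a_j=n_j\cdot\alpha$ with $n_j\in\mathbb Z^r$, and put $u_i=e^{\alpha_ix(t)}$. The $u_i$ are algebraically independent over $\mathbb C$, because exponentials with distinct exponents are linearly independent. Equation (3), read with multi-indices, gives $t=R(u)$.

**Lemma 1.** (The derivative determines the exponentials) *If a differential field $E\supset\mathbb C(t)$ contains $x'$, then every $u_i$ is algebraic over $E$.*

*Proof.* $E$ is closed under $d/dx=(1/x')\,d/dt$. It therefore contains $F^{(k)}(x)=(D^kR)(u)$ for all $k\ge0$, where $D=\sum_i\alpha_iu_i\partial_i$. It suffices to show that these rational functions generate a field of transcendence degree $r$.

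Otherwise, by the Jacobian criterion, their gradients fail to span $\mathbb C^r$ at any point where $R$ is regular, including $\mathbf 1=(1,\dots,1)$. So for some $\xi\ne0$, the derivation $D_\xi=\sum_i\xi_iu_i\partial_i$ satisfies $(D_\xi D^kR)(\mathbf 1)=0$ for all $k$. Since $D_\xi$ commutes with $D$, the function

$$x\mapsto(D_\xi R)(e^{\alpha_1x},\dots,e^{\alpha_rx})=\sum_jw_j\,(n_j\cdot\xi)\,\sigma'(a_jx+b_j)$$

has zero Taylor series, and vanishes identically.

The poles of unit $j$ have imaginary parts that are odd multiples of $\pi/a_j$. Units sharing a pole thus have commensurable slopes, hence proportional $n_j$, hence the same value $\lambda$ of $(n_j\cdot\xi)/a_j$. The leading coefficient at that double pole is $-\lambda\sum w_j/a_j$, summed over those units. The weights are positive, so $\lambda=0$. Thus $n_j\cdot\xi=0$ for all $j$, which forces $\xi=0$. ∎

**Lemma 2.** (Descent) *Let $r\ge2$, and let $E\subset\tilde E$ be a quadrature or a step of order $r-2$ in a tower. If all $u_i$ are algebraic over $\tilde E$, they are algebraic over $E$.*

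*Proof.* Replace $E$ by its algebraic closure within $\mathcal M$, which is again a differential field. By Lemma 1 it suffices to show $x'\in E$. Since $u_i'/(\alpha_iu_i)=x'$ for all $i$, the forms

$$\eta_i=\frac{du_i}{\alpha_iu_i}-\frac{du_1}{\alpha_1u_1},\qquad i=2,\dots,r,$$

satisfy the first hypothesis of (R1).

For a step of order $r-2$, (R1) gives a nontrivial relation $\sum_i\lambda_i\,du_i/u_i=0$. Write the $\lambda_i$ as integer combinations of $\mathbb Q$-independent numbers. By (R2), some monomial $u^n$ with $n\ne0$ lies in $E$. Its logarithmic derivative is $(n\cdot\alpha)x'$, and $n\cdot\alpha\ne0$. So $x'\in E$.

For a quadrature, we may assume $\theta$ is transcendental over $E$. Note that $1/\alpha_1$ and $1/\alpha_2$ are $\mathbb Q$-independent. If $\theta'\in E$, then (R1) gives $\eta_2=c\,d\theta$, and (R2) gives $u_1\in E$.

If $\theta'/\theta\in E$, then (R1) gives $\eta_2=c\,d\theta/\theta$. As $\theta$ is transcendental, (R2) forces $c=q_1/\alpha_1+q_2/\alpha_2$ with rational $q_1,q_2$. Let $n$ be a common denominator. Regrouping and applying (R2) again gives $u_1^n\theta^{nq_1}\in E$.

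In both cases, taking the logarithmic derivative gives $x'\in E$. ∎

*Proof.* (Theorem 1) The field $\mathbb C(u)$ contains $t$ and $x'=1/F'(x)$, so it is closed under $d/dt$. It has transcendence degree $r-1$ over $\mathbb C(t)$, and one quadrature adjoins $x$. The order is therefore at most $r-1$.

Suppose $r\ge2$ and $x$ has order at most $r-2$. Extend its tower by quadratures to contain all $u_i$. Applying Lemma 2 from the top down makes all $u_i$ algebraic over $\mathbb C(t)$. This contradicts their algebraic independence. ∎

## B. Commensurable Slopes

The Galois group $G$ of $R(u)=t$ is the monodromy group of $R$. Each critical value gives an element of $G$, its branch cycle, whose cycle lengths are the local degrees in that fibre. The group is primitive exactly when $R$ is not a composition of two rational maps of degree at least 2.

We use two classical facts. A primitive group containing a transposition or a 3-cycle contains the alternating group (Jordan). A solvable primitive group acts by affine maps on a vector space over a prime field, with irreducible linear part (Galois).

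*Proof.* (Theorem 2) Theorem 1 excludes $r\ge2$. For $r=1$, $x$ has a closed form exactly when the algebraic function $u$ does. An algebraic function is representable by quadratures exactly when its monodromy group is solvable, and it is then representable by radicals (see Khovanskii, 2014). This proves the criterion.

At a pole $u_0$, term $j$ of (3) has residue $w_ju_0/n_j$. These residues cannot cancel, so $R$ has $N$ simple poles and degree $N$. If $N\le4$, then $G\le S_4$ is solvable.

Let $N\ge5$, and let $s_j(u)$ be the $j$-th fraction in (3). The map $u\mapsto(1:s_1:\dots:s_d)$ is birational onto its image, because the $u^{n_j}$ generate $\mathbb C(u)$. The equations $\sum_jw_js_j=t$ are the hyperplane sections of this curve. The monodromy group of the general hyperplane section of an irreducible complex projective curve is the full symmetric group (Arbarello et al., 1985, III.1). So the equation has group $S_N$ over $\mathbb C(w,t)$.

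Over $\overline{\mathbb C(w)}(t)$, its group is a normal subgroup of $S_N$. It is transitive, since the numerator of $R(u)-t$ is irreducible, and so it contains $A_N$. By the Bertini–Noether specialization theorem, the same holds for all $w\in\mathbb C^d$ outside a proper algebraic subset. Rescaling $w$ does not change $G$, so the exceptional weights lie in the zero set of a nonzero homogeneous polynomial. ∎

*Proof.* (Proposition 1) The three listed ratios have $N\le4$, and irrational ratios are excluded by Theorem 1. Let $(p,q)$ be any other pattern, with $p<q$, and rescale so that $\alpha=1$. Then $N=p+q$, unless both are odd and the centres agree, in which case $N=p+q-1$. In all cases $N\ge5$ and $N\ge p+3$. Suppose $G$ is solvable.

**Critical points.** Put $T_j=2\sigma(a_jx+b_j)-1$, so that $2R-1=w_1T_1+w_2T_2$. The map $u\mapsto(T_1,T_2)$ is injective. It sends $0$, $\infty$ and all critical points of $R$ to the smooth conic

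$$w_1p(1-T_1^2)+w_2q(1-T_2^2)=0.$$

A finite fibre lies on a line, so it contains at most two critical points.

The local degree at $0$ and $\infty$ is $p$. At another critical point, put $e=w_1p(1-T_1^2)\ne0$. Differentiation gives $2F''=-\tfrac e2(pT_1-qT_2)$. If this vanishes, then $2F'''=\tfrac e4(q^2-p^2)\ne0$, and the line is tangent to the conic. So local degrees in $\mathbb C^\times$ are at most 3, and such a point of degree 3 is the only critical point in its fibre.

**Primitivity.** Suppose $R=R_2\circ R_1$ with both degrees at least 2. If $R_2$ has no critical points besides $R_1(0)$ and $R_1(\infty)$, it is totally ramified at both. The whole fibre of $R$ through $0$ is then critical, giving $N\le p+2$, which is false.

So some critical point of $R_2$ has all its preimages in $\mathbb C^\times$. There are at most two, and $R_1$ is unramified at them because local degrees of $R$ there are below 4. Hence $\deg R_1=2$ and $N$ is even. It follows that $p,q$ are odd, $q\ge5$, and the poles lie on two disjoint circles, $p$ on one and $q$ on the other.

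The deck involution of $R_1$ is a Möbius map. It permutes the poles and fixes none, as they are simple. It sends at least three of the $q$ poles to a common circle among the two, and hence maps their circle onto that one. Since $p<q$, this is the same circle. But an involution of a set of odd size has a fixed point. So $G$ is primitive.

**Reduction to $N=5$.** By Jordan's theorem, no branch cycle is a transposition or a 3-cycle. There are $2(N-p)\ge6$ critical points in $\mathbb C^\times$, all simple, and at most two lie in the fibres through $0$ and $\infty$. So some branch cycle is a double transposition. Its $N-4$ fixed points form an affine subspace, so $N-4$ divides the prime power $N$. Thus $N\in\{5,8\}$. The solvable irreducible subgroups of $GL_3(\mathbb F_2)$ have orders 7 and 21, so for $N=8$ no involution has a fixed point.

Hence $N=5$, and $(p,q)$ is $(1,4)$, $(2,3)$, or $(1,5)$ with equal centres. The eight critical points are simple and form four pairs with equal critical values.

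**The quintic cases.** Choose $\theta_0\in(0,\pi/2)$ with $v^2=w_2q/(w_1p)$, where $v=\tan\theta_0$. Parametrize the conic by $T_1=\cos\theta/\cos\theta_0$ and $T_2=\sin\theta/\sin\theta_0$. Put $z=e^{i\theta}$, $\omega=e^{i\theta_0}$ and $\nu=q-ipv$.

On the conic, $2R-1$ is proportional to $\nu z+\bar\nu/z$. The pairing therefore preserves the set of critical $z$ by the map $z\mapsto\bar\nu/(\nu z)$. Complex conjugation of $u$ preserves it by $z\mapsto1/\bar z$. So the eight numbers $\nu z/|\nu|$ are closed under conjugation and have product 1. If $E_k$ denotes the $k$-th elementary symmetric function of the critical $z$, then

$$\nu^2E_2\in\mathbb R,\qquad\nu^8E_8>0.\tag{6}$$

Now $(1+T_j)/(1-T_j)=\beta_ju^{n_j}$. For $j=1,2$ the left side equals $-XY$ and $-X/Y$, where $X=\frac{z+\omega}{z-\omega}$ and $Y=\frac{z+\bar\omega}{z-\bar\omega}$. Eliminating $u$, the critical points in $\mathbb C^\times$ give nonzero roots of $Q(z)-cQ(-z)$, where

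$$Q(z)=(z+\omega)^{q-p}(z+\bar\omega)^{q+p},\qquad c=(-1)^{p+q}\beta_1^q/\beta_2^p.$$

We have $c<0$ for $(1,4)$ and $(2,3)$, and $c=1$ for $(1,5)$. By counting, every nonzero root occurs. For $(2,3)$, the points $u=0,\infty$ add $z=\mp\omega$. Expanding gives the following values, up to positive factors.

| $(p,q)$ | $E_2$ | $-\operatorname{Im}(\nu^2E_2)$ |
|---|---|---|
| $(1,4)$ | $28+2v^2-14iv$ | $448+2v^2$ |
| $(1,5)$ | $\big(120+24v^2-i(72v+8v^3)\big)/\nu$ | $480+64v^2$ |
| $(2,3)$ | $14-4v^2-22iv$ | $366-136v^2$ |

The first two rows contradict (6). The third forces $v^2=183/68$. In that case $E_8=-\bar\omega^2$, so (6) also requires

$$0=\operatorname{Re}\big((3-2iv)^4(1-iv)\big)=81-432v^2+112v^4.$$

The right side is negative at $v^2=183/68$. ∎

## C. Equal Slopes

Call a real rational function **Pick** if it maps the upper half-plane $\mathbb H$ into itself. These are the proper holomorphic self-maps of $\mathbb H$, that is, finite Blaschke products up to a Cayley transform. A Pick function of degree $d$ covers the real projective line $d$ times without ramification, and has $d-1$ critical points in $\mathbb H$, counted with multiplicity.

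**Lemma 3.** (Equal-slope DSFs are Blaschke products) *The map $x\mapsto\log\Psi(e^x)$ is a DSF with $d$ distinct units of slope 1 if and only if $\Psi$ is Pick of degree $d$ and maps $[0,\infty]$ bijectively onto itself.*

*Proof.* For such a DSF, $R$ is Pick of degree $d$ and maps $[0,\infty]$ bijectively onto $[0,1]$. Take $\Psi=R/(1-R)$.

Conversely, $R=\Psi/(1+\Psi)$ is Pick and increases from 0 to 1 on $[0,\infty]$. Its poles are therefore simple and negative, with negative residues. So $R=1-\sum_jw_jc_j/(u+c_j)$ with $w_j,c_j>0$. The condition $R(0)=0$ gives $\sum_j w_j=1$, whence $R=\sum_jw_ju/(u+c_j)$. ∎

*Proof.* (Theorem 3) The last statement follows from Lemma 3.

**Jacobi layers.** For $\kappa>0$, the function $\operatorname{sc}(Kz,\kappa)$ has periods $2$ and $4iK'/K$. It is the quotient map of this torus by $z\mapsto2iK'/K-z$. The function $\operatorname{sc}(pK_1z,\kappa_1)$ is the quotient by the dihedral group generated by this involution and $z\mapsto z+2/p$. So $J_{p,\kappa}$ is rational of degree $p$, with dihedral monodromy.

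It winds the real circle $p$ times increasingly, so it is Pick. Its critical values in $\mathbb H$ are $i$ and $i/\sqrt{1-\kappa_1^2}$, and their hyperbolic distance takes every positive value as $\kappa$ varies. The map $J_{p,0}$ is a Cayley transform of $z^p$, with cyclic monodromy. By Lemma 3 and Theorem 2, Jacobi layers are DSFs with closed-form inverses. This proves sufficiency.

**Factorization.** Let $\Psi$ correspond to a DSF with a closed-form inverse. Its real fibres consist of real points, so conjugate loops at a real base point induce the same permutation. Thus $G$ is also the monodromy group of $\Psi:\mathbb H\to\mathbb H$.

If $G$ is imprimitive, this map factors through a Riemann surface, by proper maps of degree at least 2. By Riemann–Hurwitz that surface is simply connected. It maps onto $\mathbb H$, so it is a copy of $\mathbb H$. Hence $\Psi=\Psi_2\circ\Psi_1$ with both factors Pick.

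As $\Psi_1$ is injective on $[0,\infty]$, inserting an automorphism of $\mathbb H$ makes both factors satisfy Lemma 3. Both have closed-form inverses by (2). By induction we may assume that $G$ is primitive and solvable, and that $d\ge5$.

**Primitive factors.** The loop along the real circle induces a $d$-cycle. A solvable primitive group containing a full cycle has degree 4 or prime degree (Ritt, 1922). So $d=p$ is prime and $G$ consists of affine maps of $\mathbb F_p$.

A nontrivial translation accounts for $p-1$ critical points. Any other nontrivial element, of order $e$, accounts for $(p-1)(1-1/e)$. The total in $\mathbb H$ is $p-1$. So there is either one critical value with a $p$-cycle, or two critical values with reflections.

In the first case $\Psi$ is equivalent to $J_{p,0}$. In the second, the reflections are distinct by transitivity, and all pairs of distinct reflections of $\mathbb F_p$ are simultaneously conjugate. A branched cover is determined by its critical values and branch cycles. Choosing $\kappa$ to match the hyperbolic distance gives $\Psi=M_2\circ J_{p,\kappa}\circ M_1$. ∎

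## D. Lemmas: One Newton Step

**Lemma 4.** (Subtracting a sigmoid) *For $a,\gamma>0$ and real $x_0$, the map $q(x)=x-\int_0^\gamma\sigma(a(x-x_0-\xi))\,d\xi$ is a quadratic layer followed by division by $a$.*

*Proof.* With $u=e^{ax}$, integration gives $e^{aq}=u(1+Pu)/(1+A_2u)$, where $A_2=e^{-ax_0}$ and $P=A_2e^{-a\gamma}$. The polynomial $\beta^2-(1+A_2)\beta+P$ is positive at 0 and negative at 1, so its roots satisfy $0<\beta_1<1<\beta_2$. Choose weights with $w_1\beta_1+w_2\beta_2=1$. This is (4) with $A_1=1$. ∎

An increasing affine map is absorbed into the layer that follows it, so such maps cost at most one extra layer in a stack.

Write $\mathcal R(\ell,\rho)=\{|\operatorname{Re}z|<\ell,\ |\operatorname{Im}z|<\rho\}$. The functions $f$ and $g$ below are real on the real axis. In this appendix $C$ denotes absolute constants, and $c_0$ is a sufficiently small absolute constant. Fix

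$$1\le\rho\le2,\quad 0<s\le\tfrac1{16},\quad0<\delta\le c_0s^{10},\quad\lambda=\log\tfrac1\delta,\quad\ell\ge3\lambda.$$

Put $b=\rho-s$, $a=\pi/b$, $h=s/\lambda$ and $\varphi(z)=a\sigma'(az)=a/(4\cosh^2(az/2))$. The identity $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$ gives

$$|\varphi(z)|\le Cs^{-2}e^{-|\operatorname{Re}z|},\quad|\varphi'(z)|\le Cs^{-3}e^{-|\operatorname{Re}z|}\qquad(|\operatorname{Im}z|\le b-s).\tag{7}$$

**Lemma 5.** (The linearized problem) *Let $g$ be analytic with $|g|\le\delta$ on $\mathcal R(\ell,\rho)$. There are $J\le\ell/h$ and $\gamma_j\in[h\delta,3h\delta]$ such that, on $\mathcal R(\ell-2\lambda,\rho-3s)$,*

$$\Big|g(z)-2\delta+\sum_{|j|\le J}\gamma_j\varphi(z-jh)\Big|\le C\delta^2s^{-2}.$$

*Proof.* Let $g_0=2\delta-g$ and $\mu(\xi)=\frac1{2b}\int_{-b}^bg_0(\xi+iy)\,dy$. Then $\mu$ is analytic and bounded by $3\delta$ on $\mathcal R(\ell,s)$, and takes values in $[\delta,3\delta]$ on the real axis. Choose $\Lambda=(J+\frac12)h\in[\ell-1,\ell)$ and set $\gamma_j=h\mu(jh)$.

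Fix $z$, and let $V$ be the primitive of $g_0$ that vanishes at $z$. By the residue theorem,

$$g_0(z)=\frac1{2ib}\oint_{\partial\mathcal R(\Lambda,b)}\frac{a\,V(\zeta)\,d\zeta}{4\sinh^2(a(\zeta-z)/2)}.$$

At $\zeta=\xi\pm ib$ the kernel equals $-\varphi(z-\xi)$. So the horizontal sides contribute $\int_{-\Lambda}^\Lambda\psi$, where $\psi(\xi)=\varphi(z-\xi)\mu(\xi)$. The vertical sides are at distance at least $2\lambda-1$ from $z$, and $|V(\zeta)|\le3\delta|\zeta-z|$. They contribute at most $C\delta^2$.

It remains to replace the integral by $h\sum_j\psi(jh)$. Integrate $\psi(\xi)\cot(\pi\xi/h)/(2i)$ around $\mathcal R(\Lambda,s/2)$, and deform $\int\psi$ onto the upper and lower halves of this contour. The difference is at most the integral of $|\psi|$ over the vertical sides, plus $(e^{\pi s/h}-1)^{-1}$ times its integral over the horizontal sides. By (7), this is at most $C\delta s^{-2}(\delta^2+\delta^\pi)$. ∎

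**Lemma 6.** (The error improves from $\delta$ to $\delta^{3/2}$) *Let $f(0)=0$, and let $\log f'$ be analytic and bounded by $\delta$ on $\mathcal R(\ell,\rho)$. There is a QSF $H$ with at most $C\ell\lambda/s$ layers, with $H(0)=0$ and $|H'-1|\le s/2$ on $\mathbb R$, such that $\tilde f=f\circ H^{-1}$ has $\log\tilde f'$ analytic and bounded by $\delta^{3/2}$ on $\mathcal R((1-s)\ell-3\lambda,\rho-4s)$.*

*Proof.* Apply Lemma 5 to $g=\log f'$. Let $H_{-J-1}$ be the identity and $H_j=q_j\circ H_{j-1}$. Here $q_j$ is the map of Lemma 4 with $\gamma=\gamma_j$ and $x_0=H_{j-1}(jh)$, so each layer is centred at the current image of its grid point. Then $H_j'=(1-e_j)H_{j-1}'$, where

$$e_j(z)=\int_0^{\gamma_j}\varphi(\zeta)\,d\xi,\qquad\zeta=H_{j-1}(z)-H_{j-1}(jh)-\xi.$$

We claim that each $H_j$ is analytic on $|\operatorname{Im}z|\le\rho-3s$, with $|H_j'-1|\le\eta:=C_1\delta s^{-2}$ for an absolute $C_1\ge3$. We take $c_0$ small enough that $\eta\le s/8$.

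Suppose the claim holds before step $j$. Then $|\operatorname{Im}\zeta|\le(1+\eta)(\rho-3s)\le b-s$, so $H_j$ is analytic on the strip. Also $|\zeta-(z-jh)|\le\eta(1+|z-jh|)$. With $D_j=|\operatorname{Re}z-jh|$, (7) gives

$$|e_j|\le Ch\delta s^{-2}e^{-D_j/2},$$

$$|e_j-\gamma_j\varphi(z-jh)|\le Ch\delta\eta s^{-3}(1+D_j)e^{-D_j/2},$$

with $C$ independent of $C_1$. Since $h\sum_j(1+D_j)e^{-D_j/2}\le C$, summing the first bound over the steps so far fixes $C_1$ and closes the induction. The two bounds and $\log(1-e)=-e+O(|e|^2)$ then give

$$\Big|\log H_J'(z)+\sum_j\gamma_j\varphi(z-jh)\Big|\le C\delta^2s^{-5}.$$

Put $H=e^{2\delta}(H_J-H_J(0))$. Then $|H'-1|\le s/2$ on the strip, so $H$ is injective there. By Lemma 5,

$$|\log f'-\log H'|\le C\delta^2s^{-5}\le\delta^{3/2}\quad\text{on }\mathcal R(\ell-2\lambda,\rho-3s).$$

On the horizontal sides of this rectangle, $|\operatorname{Im}H|\ge(1-s/2)(\rho-3s)\ge\rho-4s$. On its vertical sides, $|\operatorname{Re}H|\ge(1-s)\ell-3\lambda$. As $H(0)=0$, its image contains the rectangle in the statement. Finally, $\log\tilde f'\circ H=\log f'-\log H'$. ∎

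## E. Proof of Optimal Approximation

Constants may now depend on $\rho$ and $B$.

*Proof.* (Theorem 4a) **Maps near the identity.** Suppose first that $f(0)=0$ and $|\log f'|\le\delta_0$ on $|\operatorname{Im}z|<2$, for a small absolute $\delta_0$. Fix $M'\ge1$ and $\epsilon'<\delta_0$. Put $\delta_i=\delta_0^{(3/2)^i}$ and $\lambda_i=\log(1/\delta_i)$, and let $n$ be least with $\delta_n\le\epsilon'$. Apply Lemma 6 for $i=0,\dots,n-1$, with

$$s_i=\tfrac1{32}\big((3/4)^i+(3/4)^{n-i}\big),\qquad\ell_0=4M'+16\log(1/\epsilon').$$

The condition $\delta_i\le c_0s_i^{10}$ holds for all $i$ if $\delta_0$ is small. We have $\sum s_i\le1/4$ and $\sum_{i<n}\lambda_i\le3\log(1/\epsilon')$. So all half-heights stay in $[1,2]$, and all half-lengths are at least $3M'+3\log(1/\epsilon')$.

The partial compositions of the resulting QSFs fix 0 and have derivative below 2. Their full composition $T$ therefore satisfies $|\log f'-\log T'|\le\epsilon'$ on $[-M',M']$. Its number of layers is at most

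$$C\ell_0\sum_{i<n}\frac{\lambda_i}{s_i}\le C\ell_0\log\frac1{\epsilon'}\sum_{i<n}\Big(\frac89\Big)^{n-i}\le C\ell_0\log\frac1{\epsilon'}.$$

**General maps.** Let $g=\log\tau'$. By Cauchy's estimate, $|\operatorname{Im}g|\le1$ on a closed strip of half-height $\rho_0=\rho_0(\rho,B)$. Put $n_0=\lceil B/\delta_0\rceil$ and $\tau_l(z)=\int_0^ze^{lg/n_0}$ for $0\le l\le n_0$. On that strip $\operatorname{Re}\tau_l'\ge e^{-B}/2$. So $\tau_l$ is injective there, and its image contains the strip of half-height $\rho_1=\rho_0e^{-B}/2$.

The maps $f_l=\tau_l\circ\tau_{l-1}^{-1}$ satisfy $|\log f_l'|\le\delta_0$ on the latter strip, and $\tau=\tau(0)+f_{n_0}\circ\dots\circ f_1$. After conjugation by a dilation, the first part applies to each $f_l$.

Approximate each on $|x|\le e^BM+1$ with $\epsilon'=\epsilon/(CM)$. The errors in value are then $O(M\epsilon')$. The functions $f_l$ and $\log f_l'$ are Lipschitz on $\mathbb R$, and $n_0$ is a constant. So for $C$ large, the composition satisfies (5). Since $\log(1/\epsilon')=O(\log(1/\epsilon))$, it has $O(M\log(1/\epsilon))$ layers.

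The grids and layer counts do not depend on $\tau$. The pseudo-parameters come from finitely many integrations over compact segments, evaluations and inversions of injective analytic maps, followed by the formulas of Lemma 4. Each operation is continuous. ∎

*Proof.* (Theorem 4b) Suppose the family has $n-1$ parameters. For a unit vector $\xi\in\mathbb R^n$, put

$$g_\xi(x)=\frac{Be^{-\pi n\rho/M}}{\sqrt n}\sum_{j=1}^n\xi_j\cos\frac{\pi jx}M.$$

Then $\int_0^xe^{g_\xi}$ lies in $\mathcal A(\rho,B)$. By the Borsuk–Ulam theorem, some pair $\pm\xi$ receives the same parameters. Hence

$$\epsilon\ge\max_{[-M,M]}|g_\xi|\ge Be^{-\pi n\rho/M}/\sqrt{2n}.$$

If $n\le M\log(1/\epsilon)/(4\pi\rho)$, then $M\le1/\epsilon$ makes the right side at least a constant times $\epsilon^{3/4}/\sqrt{\log(1/\epsilon)}$. This is impossible for small $\epsilon$. ∎

*Proof.* (Every DSF lies in some $\mathcal A(\rho,B)$) We have $\tau'=F'/(F(1-F))$. On $\mathbb R$ this is positive and at most $\max_j a_j$, and outside the interval spanned by the centres it is at least $\min_j a_j/2$. So $\log\tau'$ is bounded on $\mathbb R$. On a thin strip, every term of $F$, $1-F$ and $F'$ has bounded logarithmic derivative. Narrowing the strip puts each term within relative error $1/2$ of its positive value at $\operatorname{Re}z$. The three sums inherit this bound, which proves the claim. ∎

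*Proof.* (Corollary 1) Suppose first that the transformers lie in $\mathcal A(\rho,B)$. Apply Theorem 4(a) with accuracy $\epsilon_1=\epsilon/(Cm)$ and $M=\log(1/\epsilon_1)$. On $[-M,M]$, the two conditional log-densities differ by $O(\epsilon_1(1+x^2))$. The target conditional has sub-Gaussian tails, uniformly over the class. So the conditionals are within $O(\epsilon_1)$ in total variation.

The joint distance is at most the sum of the expected conditional distances under the target. The pseudo-parameters are continuous in the preceding variables, so neural conditioners approximate them uniformly on compact sets (Cybenko, 1989). By Scheffé's lemma, the conditional law is continuous in total variation as a function of the pseudo-parameters. Taking a compact set with nearly all the target's mass gives total error at most $\epsilon$.

An arbitrary density is a total variation limit of finite Gaussian mixtures. The transformers that send the conditionals of such a mixture to the standard normal have jointly continuous $\log\tau'$ and $\tau(0)$. Clip their arguments to a large cube, and convolve $\log\tau'$ in its own variable with a narrow Gaussian. This changes the density arbitrarily little in total variation and places all transformers in one class $\mathcal A(1,B)$. The first case now applies. ∎
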